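# The Cost of Inexact Constraint Selection in Multiple-set Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for the generalized multiple-set split feasibility problem that see the data only through one selected constraint per call. If the most violated of $m$ constraints is selected, residual $\varepsilon$ can be reached with $O(m/\varepsilon)$ calls. We prove that this acceleration is unstable in infinite-dimensional Hilbert space. Suppose that the selected residual is only guaranteed to be at least $t$ times the largest one, with $t<1$ fixed. Then, for every $\delta>0$, some $O_{t,\delta}(\log(1/\varepsilon))$ convex sets force any randomized method to make $\Omega(\varepsilon^{-2+\delta})$ calls, although all projections are exact. We also treat the case where any constraint violated by more than $\varepsilon$ may be selected. The deterministic complexity is then $\Theta(\varepsilon^{-2})$ already for logarithmically many affine subspaces. It is $2^{\Theta(m)}/\varepsilon$ for $m$ affine constraints as $\varepsilon\to0$, and it is not $O(1/\varepsilon)$ for three convex constraints.

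*Key words and phrases.* split feasibility problems, selective technique, weak greedy selection, acceleration, oracle complexity.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_m$ be real Hilbert spaces, $\mathcal A_i\colon\mathcal H\to\mathcal H_i$ bounded linear operators, and $\mathcal Q_i\subset\mathcal H_i$ closed convex sets. We consider the problem

$$\text{(GSFP)}\qquad\text{find } x^*\in\Omega:=\bigcap_{i=1}^m\mathcal A_i^{-1}(\mathcal Q_i).$$

This is the problem of Thuy and Nghia [14], with all constraints placed in one list. A constraint in the domain has $\mathcal A_i=I$. Put

$$r_i(x)=\operatorname{dist}(\mathcal A_ix,\mathcal Q_i),\qquad g_i(x)=\mathcal A_i^*(I-P_{\mathcal Q_i})\mathcal A_ix,\qquad \Xi(x)=\max_i r_i(x).$$

The algorithm of [14] uses one triple $(i,r_i(x),g_i(x))$ per step. Accordingly, a *selective method* submits points $x$, and at each *call* it receives such a triple, with $i$ chosen by a selection rule. It has no other access to the constraints, but its memory and computation are unrestricted.

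Given $\sigma\ge\max_i\|\mathcal A_i\|$ and $R\ge\operatorname{dist}(x^0,\Omega)$, the method must output a point with $\Xi\le\varepsilon$. We write $T=\sigma R/\varepsilon$ and distinguish three kinds of rules.

**Selection rules.** (a) *Exact selection* returns an index with $r_i(x)=\Xi(x)$. This is the remotest-set control [6], and it is the rule of [14]. Projection-type steps reach the goal in $O(T^2)$ calls. The recent work of Zhang and Sra [16] and Lin and Zhang [9] on piecewise smooth minimization shows that much more is possible: the argument of [9] gives $O(mT)$ calls (see Proposition 3.3).

(b) For $t\in(0,1)$, *$t$-weak selection* returns an index with
$$r_i(x)\ge t\,\Xi(x).$$
This relaxation is standard in greedy approximation [13] and has been studied for convex sets in [3]. It describes, for example, a search that ranks the constraints by approximate residuals. In the classical theory it is harmless. The bound $O(T^2)$ changes by the factor $t^{-2}$, and in the convergence proof of [14] only the constant in inequality (3.5) changes.

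(c) *Arbitrary selection* either reports that $\Xi(x)\le\varepsilon$ or returns some index with $r_i(x)>\varepsilon$. This describes a parallel search that stops at the first violation reported.

We ask whether acceleration survives under (b) and (c). The classical lower bound of order $T^2$ (see [11]) uses about $T^2$ constraints, so it does not answer this for small $m$. Acceleration is known to be sensitive to errors in values and gradients [4], but here every value and gradient received is exact.

Our main result, Theorem 4.2, gives a negative answer for every fixed $t<1$ once logarithmically many constraints are present. For each $\delta\in(0,1)$ and a suitable $m=O_{t,\delta}(\log T)$,

$$\text{exact selection needs } O(T\log T)\text{ calls},\qquad t\text{-weak selection needs }\Omega(T^{2-\delta})\text{ calls}.$$

For fixed $m$ and $T\to\infty$, the factor $m$ in $O(mT)$ must be replaced by a factor at least exponential in $m$. Both lower bounds hold for randomized methods and with all $\mathcal A_i=I$. We are not aware of an earlier separation of this kind between exact and weak selection.

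For rule (c) and deterministic methods, we show that the complexity has exact order $T^2$ when $m\ge2\log_2T$. For a fixed number of affine constraints we construct an accelerated algorithm, and we show that its exponential dependence on $m$ is unavoidable.

Section 2 collects the tools, and Section 3 contains the algorithms. The lower bounds are proved in Section 4, and their consequences are drawn in Section 5.

## 2. Preliminaries

The first lemma follows from standard properties of metric projections.

**Lemma 2.1.** (see [1]) *The function $f_i=\frac12r_i^2$ is convex, and its gradient $g_i$ is $\sigma^2$-Lipschitz. Moreover, $\|g_i(x)\|\le\sigma r_i(x)$, and $\langle g_i(x),x-u\rangle\ge r_i(x)^2$ for all $u\in\Omega$.*

The next lemma plays the role of the local smoothing in [7].

**Lemma 2.2.** *Let $h$ be the maximum of finitely many convex $\Lambda$-Lipschitz functions on $\mathcal H$. Let $E\subset\mathcal H\times\mathbb R$ be its epigraph, and let $r=\operatorname{dist}((x,\xi),E)$.*

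(i) *We have $(h(x)-\xi)_+/\sqrt{1+\Lambda^2}\le r\le(h(x)-\xi)_+$.*

(ii) *The projection of $(x,\xi)$ onto $E$ does not change if we delete from the maximum any functions whose values at $x$ are less than $h(x)-2\Lambda^2r$.*

*Proof.* (i) The function $(x,\xi)\mapsto h(x)-\xi$ is $\sqrt{1+\Lambda^2}$-Lipschitz, and $(x,h(x))\in E$.

(ii) Let $(x',\xi')$ be the projection onto the larger epigraph obtained after deletion. Then $(x-x',\xi-\xi')=\mu(v,-1)$ with $\|v\|\le\Lambda$ and $0\le\mu\le r$. Hence each function changes by at most $\Lambda^2r$ between $x$ and $x'$. At $x'$, every deleted function is therefore below a retained one, and so $(x',\xi')\in E$. □

We use the resisting oracle of Nemirovski and Yudin in the following form.

**Lemma 2.3.** (cf. [11]) *Suppose that a problem is associated with each orthonormal family $e_1,\dots,e_N$ in $\ell^2$. Assume that the following hold whenever $1\le k\le N$ and $x\perp e_k,\dots,e_N$:*

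(i) *$\Xi(x)>\varepsilon$;*

(ii) *there is an admissible reply $(i,r,\sum_{j\le k}c_je_j)$ in which $i$, $r$ and the $c_j$ depend only on $k$ and $\langle x,e_1\rangle,\dots,\langle x,e_{k-1}\rangle$.*

*Then no deterministic method solves all these problems with fewer than $N$ calls.*

*Proof.* After the method produces its $k$th point, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first $k$ points, and answer as in (ii). Treat the output as the $N$th point. All replies are correct for the resulting problem, and (i) applies to the output. □

The combinatorial ingredient is the binary indexed tree of Fenwick [5]. Suppose that the lowest nonzero binary digit of an integer $b\ge1$ is in position $l$. We call $b-2^l$ the *parent* of $b$, and $l$ the *colour* of $b$ and of the edge joining it to its parent. Let $I(a)$ be the set of positions of the nonzero binary digits of $a$.

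**Lemma 2.4.** *The path from $0$ to $a$ consists of exactly one edge of each colour in $I(a)$. If $b>a$ has a colour in $I(a)$, then the parent of $b$ is also greater than $a$.*

*Proof.* Passing to the parent erases the lowest nonzero digit, which proves the first claim. The parent $c$ of a node $b$ of colour $l$ is divisible by $2^{l+1}$. Thus $c\le a<b=c+2^l$ would imply $l\notin I(a)$. □

## 3. Algorithms and convergence

**Assumption 3.1.** (A1) *$\|\mathcal A_i\|\le\sigma$ for all $i$.*

(A2) *$\Omega\ne\emptyset$ and $\operatorname{dist}(x^0,\Omega)\le R$.*

(A3) *$T=\sigma R/\varepsilon\ge1$.*

These conditions are in force throughout. We first record two known bounds for comparison. The first uses a Polyak-type step, as in [10].

**Proposition 3.2.** *A point with $\Xi\le\varepsilon$ can be found with at most $T^2+1$ calls under arbitrary selection, and with at most $T^2/t^2+1$ calls under $t$-weak selection.*

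*Proof.* Use the step $x^+=x-r_i(x)^2g_i(x)/\|g_i(x)\|^2$. Lemma 2.1 gives $\|x^+-u\|^2\le\|x-u\|^2-r_i(x)^2/\sigma^2$ for $u\in\Omega$. Under weak selection, stop as soon as the returned residual is at most $t\varepsilon$. Summation gives both bounds. □

The second follows the accelerated level method of Lan [8] and the matching-pair argument of [9, 16].

**Proposition 3.3.** (cf. [9]) *Under exact selection, $6(m+1)T$ calls suffice.*

*Proof.* Let $f=\frac12\Xi^2$, $\alpha_0=1$, $\alpha_{k+1}=\alpha_k\sqrt{1-\alpha_k/2}$ and $U_k=\frac12\sigma^2R^2\alpha_k^2$. Stage $k$ starts from a point $x^k$ with $f(x^k)\le U_k$. We stop when $\alpha_k\le1/T$. Since $1/\alpha_{k+1}\ge1/\alpha_k+1/4$, there are at most $4T$ stages.

Let $z$ be the projection of $x^0$ onto the intersection of the half-spaces stored so far; initially $z=x^0$. Submit $y=(1-\alpha_k)x^k+\alpha_kz$. If $f(y)\le U_{k+1}$, set $x^{k+1}=y$. Otherwise store the half-space
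$$\{u\mid f_i(y)+\langle g_i(y),u-y\rangle\le0\}\supset\Omega,$$
update $z$, and repeat.

Among $m+1$ consecutive rejections in one stage, two have the same index. Let them occur at $y$ and later at $y'$, built from $z$ and $z'$. Then
$$(1-\alpha_k/2)U_k<f(y')\le(1-\alpha_k)U_k+\tfrac12\sigma^2\alpha_k^2\|z'-z\|^2 .$$
Hence $\|z'-x^0\|^2-\|z-x^0\|^2\ge\|z'-z\|^2>R^2/(2T)$. As $\|z-x^0\|$ is nondecreasing and at most $R$, there are at most $2T$ disjoint blocks of this kind. Each stage contains at most $m+1$ further calls. □

We now show that acceleration is possible under arbitrary selection when all $\mathcal Q_i$ are affine. In that case the mappings $g_i$ are affine.

For each nonempty $S\subset\{1,\dots,m\}$, consider a run of $K=\lceil4\sqrt m\,T\rceil$ steps of Nesterov's method on $F_S=\sum_{i\in S}f_i$, started at $x^0$. Each step requires one gradient. By [2, 12], the output $z_S$ satisfies
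$$F_S(z_S)\le\frac{2m\sigma^2R^2}{(K+1)^2}\le\frac{\varepsilon^2}8.\tag{3.1}$$
Our algorithm advances whichever run the selection rule permits.

**Algorithm 3.4.** Step 0. Initialize all runs. Declare the run $\emptyset$ finished, with $z_\emptyset=x^0$.

Step 1. For each unfinished run $S$, let $y_S$ be the point at which it next needs a gradient. Let $E$ be the affine hull of these points and of the outputs of the finished runs. Set $S:=\emptyset$.

Step 2. Choose $m2^m$ points of $E$ within distance $\varepsilon/(2\sigma)$ of $z_S$, such that any $\dim E+1$ of them affinely span $E$. Submit them all. If $\Xi\le\varepsilon$ is reported at one of them, output it and stop.

Step 3. Choose an index $i$ that was returned at least $2^m$ times, and recover $g_i$ on $E$ by interpolation. Set $S:=S\cup\{i\}$. If the run $S$ is finished, go to Step 2.

Step 4. Advance the run $S$ by one step. If the run $\{1,\dots,m\}$ is now finished, return its output. Otherwise go to Step 1.

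**Theorem 3.5.** *If all $\mathcal Q_i$ are closed affine subspaces, then under arbitrary selection Algorithm 3.4 finds a point with $\Xi\le\varepsilon$ using at most $5m^{5/2}4^mT$ calls.*

*Proof.* By (3.1), we have $r_j\le\varepsilon$ for all $j\in S$ at the points of Step 2. Hence the index chosen in Step 3 lies outside $S$. Since $\dim E<2^m$, the interpolation is possible. In Step 4 all $g_i$, $i\in S$, are known on $E$, so $\nabla F_S(y_S)$ is known. Step 4 is executed at most $2^mK$ times, each time after at most $m^22^m$ calls. The final output is correct by (3.1). □

## 4. Lower bounds

In this section $x^0=0$ and $\sigma=1$, which is no restriction by translation and scaling.

All three constructions use the same kind of list. Given integers $0=a_0<a_1<\cdots$, called *main nodes*, and $p\ge1$, write
$$a_0,\ (a_0,1),\dots,(a_0,p),\ a_1,\ (a_1,1),\dots,(a_1,p),\ \dots\tag{4.1}$$
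and number the entries $0,1,2,\dots$. Let $a(k)$ be the main node to which entry $k$ belongs. Each entry $j\ge1$ will carry a coordinate $w_j$, and we always put $w_0=1$.

We begin with the simplest construction. Its idea is that, by Lemma 2.4, the colours in $I(a)$ connect $a$ to the root but reveal nothing about later nodes.

**Theorem 4.1.** *Let $m\ge2$ and $T\ge17$. Under arbitrary selection, every deterministic method needs at least*
$$\tfrac1{900}\min\{2^{m/2}T,\ T^2\}$$
*calls in the worst case, even if all $\mathcal A_i=I$ and all $\mathcal Q_i$ are closed affine subspaces of $\ell^2$.*

*Proof.* Let $q\le m-2$ be the largest integer with $2^{q/2}\le T/17$. Put $p=\lfloor T/(17\cdot2^{q/2})\rfloor$ and $s=9\varepsilon\sqrt p$.

Take the main nodes $0,\dots,2^q-1$, with the coloured edges of Lemma 2.4. Attach to each $a$ the path $a,(a,1),\dots,(a,p)$, whose edges alternate between two additional colours. Edges of the same colour are pairwise disjoint.

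Set $s_j=2^{l/3}s$ for a main node of colour $l$, and $s_j=s$ for the other entries $j\ge1$. For orthonormal vectors $e_j$, let $w_j=\langle x,e_j\rangle/s_j$. For each colour $i$, let $\mathcal Q_i$ be the set of $x$ such that $w$ takes equal values at the two ends of every edge of colour $i$. Any remaining constraints are the whole space.

The point $\sum_js_je_j$ is feasible. Since $\sum_{l\ge0}2^{-l/3}<4.9$, its squared norm is at most
$$2^q(2.5+p)s^2\le289\cdot2^qp^2\varepsilon^2\le R^2.$$
Let $\Delta_j$ be the difference of $w$ along the edge joining entry $j$ to its parent. That parent is either the root or has scale at least $s_j$. Therefore
$$r_i(x)^2\ge\frac12\sum_{j\text{ of colour }i}s_j^2\Delta_j^2 .\tag{4.2}$$

Suppose that $w_j=0$ for $j\ge k$. Call the two additional colours and the colours in $I(a(k))$ *open*. By Lemma 2.4, an edge of open colour has both ends among the entries $\le k$, or both among the entries $\ge k$. Hence the reply for an open colour has the form required in Lemma 2.3.

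Let $\rho$ be the largest residual of an open colour. Summing along the path from $0$ to $k$, and using (4.2) and the Cauchy–Schwarz inequality, we obtain
$$1=w_0-w_k\le\frac\rho s\Big(\sqrt2\sum_{l\ge0}2^{-l/3}+2\sqrt p\Big).$$
The expression in parentheses is less than $9\sqrt p$, so $\rho>\varepsilon$. Thus an open colour may be returned.

By Lemma 2.3, at least $2^qp\ge2^{q/2}T/34$ calls are needed. Either $q=m-2$ or $2^{q/2}>T/(17\sqrt2)$, and the bound follows in both cases. □

This construction does not work for weak selection, because a method can make the residual of any colour large and thereby force its selection. Our main theorem overcomes this. The selection rule is even an exact maximization, with weights announced in advance.

**Theorem 4.2.** *Let $t\in(0,1)$, $1\le d\le m-3$ and $n\ge1$, and put*
$$\beta=\frac{1-t}{60},\qquad B=\binom{m-3}{d}.$$
*There are weights $\omega_{k,i}\in[t,1]$, depending only on $t,m,d,n$, with the following property. Let the $k$th call return the first index maximizing $\omega_{k,i}r_i$, which is a $t$-weak rule. Then, for every randomized method on $\ell^2\times\mathbb R$ making at most $n$ calls, there is a problem with $m$ closed convex sets, all $\mathcal A_i=I$ and $\operatorname{dist}(0,\Omega)\le R$, for which the output satisfies*
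$$\Xi\ge\frac{\beta^{1+d/2}}{34}\,R\,\min\Big\{\frac1{\sqrt n},\frac{\sqrt B}{n}\Big\}\tag{4.3}$$
*with probability at least $0.99$.*

To prepare the proof, set
$$N=n+1,\quad p=\Big\lceil\frac NB\Big\rceil,\quad\theta=3\beta=\frac{1-t}{20},\quad\gamma=\frac{\beta^{d+1}}{8p},\quad\kappa=\frac{\beta^{1+d/2}}{4\sqrt p}.$$
The main nodes are the integers in $[0,2^{m-3})$ with at most $d$ nonzero binary digits. There are at least $B$ of them, so we may keep the entries $0,\dots,N$ of (4.1) and discard the rest.

Each entry $j\ge1$ receives a parent $\pi(j)<j$, a colour and a coefficient $\theta_j$:

- A main node has the parent and colour of Lemma 2.4, and $\theta_j=\theta$.
- The entry $(a,l)$ has parent $a$, an additional colour $*$, and $\theta_j=\theta(1-\frac l{2p})$.

At step $k$, the colour $*$ and the colours in $I(a(k))$ are *open*, and the others are *closed*. Define
$$\varphi_j=1+\theta_jw_{\pi(j)}-(1+\theta_j)w_j,\qquad W=\max\{\varphi_j\mid\text{the colour of $j$ is open}\}.$$

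**Proposition 4.3.** *Let $1\le k\le N$ and $w_j=0$ for all $j\ge k$. Then, at step $k$, we have $W\ge1+2\gamma$, and $\varphi_j\le W-2\gamma$ for every $j>k$ of open colour.*

*Proof.* Put $\tau=(W-1)_+$ and $\rho_j=\theta_j/(1+\theta_j)\in[\beta,\frac12]$. The path from $0$ to $k$ has at most $d+1$ edges, all of open colour. Along it, $\varphi_j\le W$ gives
$$w_j\ge\rho_jw_{\pi(j)}-\tau.$$
By induction, $w_j$ is at least the product of the factors $\rho$ on the path to $j$, minus $2\tau$. Since $w_k=0$, we get
$$W-1=\tau\ge\beta^{d+1}/2=4p\gamma .$$

Now let $j>k$ have an open colour. If $\pi(j)\ge k$, then $\varphi_j=1\le W-2\gamma$. Otherwise Lemma 2.4 shows that $j$ has colour $*$. Then $k=(a,l)$ and $j=(a,l')$ with $l'>l$, so $\theta_j/\theta_k\le1-\frac1{2p}$. Consequently
$$\varphi_j-1=\frac{\theta_j}{\theta_k}(\varphi_k-1)\le\Big(1-\frac1{2p}\Big)\tau\le\tau-2\gamma.\qquad\square$$

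*Proof of Theorem 4.2.* By scaling, we may suppose that $R=\sqrt N$. We proceed in four steps.

*Step 1: the sets and the weights.* Let $e_1,\dots,e_N\in\ell^2$ be orthonormal and $w_j=\langle x,e_j\rangle$. For each of the $m-2$ colours $i$, let $h_i$ be the maximum of the $\varphi_j$ of that colour, with $\max\emptyset=-\infty$. Add a *guard*
$$h_{\rm g}(x)=\max\Big\{\|x\|-\sqrt N,\ \ \frac4\theta(w_j-1),\ \ -\frac4\theta w_j\ \Big|\ 1\le j\le N\Big\},$$
which counts as open at every step.

The $m$ sets are the epigraphs $\{(x,\xi)\mid\kappa h_i(x)\le\xi\}$ of the colours and of the guard, together with the hyperplane $\{\xi=0\}$. All of them contain $(\sum_je_j,0)$, which has norm $R$.

At call $k$, give weight $1$ to the hyperplane, weight $1-10\theta$ to the open epigraphs, and weight $1-20\theta=t$ to the closed ones.

The functions forming $\kappa h_i$ are $\Lambda_i$-Lipschitz, where $\Lambda_i=2\kappa$ for a colour and $\Lambda_{\rm g}=4\kappa/\theta$. In all cases $\Lambda_i^2\le\beta^d/(9p)\le\theta$.

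*Step 2: estimates at a point nearly orthogonal to $e_k,\dots,e_N$.* Fix $k$ and a point $(x,\xi)$ such that
$$|\langle x,e_j\rangle|\le\zeta\|x\|\quad\text{for all }j\ge k,\qquad\text{where }\zeta=\frac{\gamma}{32\sqrt N}.\tag{4.4}$$
Write $G=h_{\rm g}(x)$ and $M=\max\{G,W\}$. Every $w_j$ lies in $[-v,1+v]$ with $v=\theta G_+/4$. Hence
$$\varphi_j\le1+\theta+\theta G_+/2\quad\text{for all }j.$$

*Case 1: $G\ge4$.* Then all $\varphi_j\le G/2$, and $M=G$.

*Case 2: $G<4$.* Then all $\varphi_j\le1+3\theta$, so $M\le4$. Moreover $\|x\|\le5\sqrt N$, so $|w_j|\le\gamma/4$ for $j\ge k$. Replacing these coordinates by zero changes each $\varphi_j$ by at most $\gamma/2$. Proposition 4.3 therefore gives
$$W\ge1,\qquad\varphi_j\le W-\gamma\quad\text{for every $j>k$ of open colour}.\tag{4.5}$$

In both cases $M\ge1$, and $h_i(x)\le(1+3\theta)M$ for all $i$. Applying Lemma 2.2(i) to an open epigraph attaining $M$, we get $\kappa\le|\xi|+\sqrt{1+\theta}\,\Xi$. Since $|\xi|\le\Xi$, it follows that
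$$\Xi(x,\xi)\ge\kappa/3.\tag{4.6}$$

*Step 3: under (4.4), the $k$th reply depends only on $e_1,\dots,e_k$.* Define the *$k$-truncated problem* by deleting all $\varphi_j$ and all guard terms with $j>k$. Let $i$ maximize $\omega_{k,i}r_i$ in the full problem. By (4.6), $r_i>0$. We claim that truncation does not change the projection onto the $i$th set. This is clear for the hyperplane.

First, $i$ cannot be a closed colour. If it were, comparison with the hyperplane would give
$$u:=\kappa(1+3\theta)M-\xi\ge r_i\ge\xi.$$
Then $\kappa M\le u+\xi\le2u$, and so $\kappa M-\xi\ge(1-6\theta)u$. By Lemma 2.2(i), some open epigraph would have residual at least $(1-7\theta)r_i$. This contradicts maximality, because $(1-10\theta)(1-7\theta)>1-20\theta$.

Let $i$ be an open epigraph. Then $|\xi|\le(1-10\theta)r_i$ and $r_i\le\kappa M+|\xi|$, whence
$$r_i\le\frac{\kappa M}{10\theta}.\tag{4.7}$$
For every open epigraph $i'$ we have $r_{i'}\le r_i$. Lemma 2.2(i) then gives
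$$\kappa h_{i'}(x)-\xi\le\big(1+\tfrac12\Lambda_{i'}^2\big)r_i\le\kappa h_i(x)-\xi+\tfrac12\Lambda_{i'}^2r_i.$$
Together with (4.7), this yields
$$h_i(x)\ge h_{i'}(x)-\frac{\Lambda_{i'}^2M}{20\theta},\qquad\text{and in particular}\quad h_i(x)\ge0.95M.\tag{4.8}$$
By Lemma 2.2(ii) and (4.7), it suffices to show that each deleted term of $h_i$ lies more than $\Lambda_i^2M/(5\theta)$ below $h_i(x)$.

Suppose that $i$ is the guard. The required gap is then at most $M/5$. Since $\|x\|\le\sqrt N+M\le2M\sqrt N$, condition (4.4) bounds each deleted term by $\gamma M/(4\theta)\le M/10$. By (4.8), this suffices.

Suppose that $i$ is an open colour. Then (4.8) excludes Case 1, so $M\le4$, and the required gap is at most $16\kappa^2/(5\theta)$. Taking for $i'$ a colour attaining $W$, we obtain $h_i(x)\ge W-4\kappa^2/(5\theta)$. The claim now follows from (4.5), because
$$\frac{16\kappa^2}{5\theta}+\frac{4\kappa^2}{5\theta}=\frac{\beta^{d+1}}{12p}<\gamma .$$

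Truncation does not increase any residual, and it preserves the residual of every maximizer. Hence the full and the truncated problems have the same maximizers and give the same reply.

*Step 4: a random choice of the vectors.* We use a random rotation, as in [15]. Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in a fixed $\nu$-dimensional subspace of $\ell^2$. We may suppose that the method makes exactly $n$ calls, and we regard its output as its $N$th point.

Consider the auxiliary run in which call $k$ is answered from the $k$-truncated problem. Its $k$th point depends only on the random seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $\nu-N$. By Markov's inequality, (4.4) holds at the $k$th point for every $k\le N$, except with probability at most
$$\frac{N^2}{\zeta^2(\nu-N)}.$$
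This is at most $0.01$ for large $\nu$. Outside the exceptional event, Step 3 and induction show that the true and auxiliary runs coincide, and so (4.6) holds at the output.

By averaging, there is a fixed family $e_1,\dots,e_N$ for which (4.6) holds at the output with probability at least $0.99$. Finally,
$$\frac\kappa3=\frac{\beta^{1+d/2}R}{12\sqrt{pN}},\qquad\sqrt{pN}\le2\sqrt2\max\Big\{\sqrt n,\frac n{\sqrt B}\Big\},$$
which proves (4.3). □

Our last lower bound shows that Theorem 3.5 does not extend to convex constraints, whatever the dependence on $m$.

**Theorem 4.4.** *For each $m\ge3$ there is $c_m>0$ such that, for all large $T$, every deterministic method on $\ell^2$ needs at least*
$$c_mT\Big(\frac{\log T}{\log\log T}\Big)^{(m-2)/2}$$
*calls in the worst case under arbitrary selection.*

*Proof.* Put
$$q=m-2,\quad P=\Big\lfloor\frac{\log T}{3q\log\log T}\Big\rfloor,\quad J=P^q,\quad D=2J,\quad p=\Big\lfloor\frac T{8\sqrt J}\Big\rfloor .$$
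For large $T$ we have $D^P\le T^{1/3}$ and $p\ge3D^P$.

Use (4.1) with main nodes $0,\dots,J-1$. Let $w_j=\langle x,e_j\rangle/s_j$, where $s_j=5\varepsilon p$ for main nodes and $s_j=5\varepsilon\sqrt p$ otherwise. Write $w(a)$ for the coordinate of the main node $a$.

Two of the constraints are the affine subspaces associated with the paths $a,(a,1),\dots,(a,p)$, as in Theorem 4.1. For $i=1,\dots,q$, let $b^{(i)}$ be the $i$th digit of $b$ in base $P$, and define
$$h_i(x)=\max_{1\le b<J}c_i(b)\big(w(b-1)-w(b)\big),\qquad c_i(b)=D^{P-b^{(i)}}.$$
Let $\mathcal A_ix=(x,0)$, and let $\mathcal Q_i$ be the epigraph of $2\varepsilon h_i$. The terms of $2\varepsilon h_i$ are $\frac14$-Lipschitz. The point $\sum_js_je_j$ is feasible, and its squared norm is at most $50Jp^2\varepsilon^2\le R^2$.

Suppose that $w_j=0$ for $j\ge k$, and let $a=a(k)$.

*Case 1: $w(a)\ge1/2$.* Apply (4.2) to the path from $a$ to entry $k$. It shows that one of the two affine constraints has residual at least $5\varepsilon/4$. Return that constraint.

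*Case 2: $w(a)<1/2$.* Some $b\le a$ satisfies $w(b-1)-w(b)\ge1/D$. Since $c_i(b)\ge D$, we have $h_i(x)\ge1$ for every $i$. If $a=J-1$, take $i=1$. Otherwise, since $b<a+1$, we can choose $i$ with $b^{(i)}<(a+1)^{(i)}$, and then
$$h_i(x)\ge c_i(b)/D\ge c_i(a+1).$$
The term of index $a+1$ is therefore at most $h_i(x)/2$, and all later terms vanish. By Lemma 2.2, $r_i(x)>\varepsilon$, and deleting the terms of index greater than $a$ does not change the projection. Return constraint $i$.

In both cases the reply has the form required in Lemma 2.3. Hence at least $Jp\ge\sqrt J\,T/16$ calls are needed. □

## 5. Corollaries

We now fix $\mathcal H=\ell^2$. Let $\mathcal N_t(m,T)$ be the least $n\ge1$ such that some randomized method with $n$ calls succeeds with probability at least $1/2$, for every problem satisfying Assumption 3.1 and every $t$-weak rule. Exact selection corresponds to $t=1$, and Proposition 3.3 gives
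$$\mathcal N_1(m,T)\le6(m+1)T.$$

**Corollary 5.1.** *Let $t,\delta\in(0,1)$ and $\beta=(1-t)/60$.*

(i) *If $T\ge\beta^{-1/\delta}$ and $m\ge3+\beta^{-4/\delta}\log T$, then*
$$(\beta/34)^2\,T^{2-\delta}\le\mathcal N_t(m,T)\le T^2/t^2+1 .$$
*In particular, $\mathcal N_t(m,T)=T^{2-o(1)}$ if $T\to\infty$ and $m/\log T\to\infty$.*

(ii) *If $m\ge T^\delta$, then $\mathcal N_t(m,T)=\Theta_{t,\delta}(T^2)$ as $T\to\infty$.*

(iii) *For each fixed $m\ge4$,*
$$\liminf_{T\to\infty}\frac{\mathcal N_t(m,T)}T\ge\frac\beta{34}\sqrt{\frac{(1+\beta)^{m-3}-1}{m-3}}.$$

*Proof.* With $\lambda=\beta^{1+d/2}/34$, Theorem 4.2 gives
$$\mathcal N_t(m,T)\ge\min\{\lambda^2T^2,\ \lambda\sqrt B\,T\}.$$

For (i), take $d=\lfloor\delta\log T/\log(1/\beta)\rfloor\ge1$. Then $\beta^d\ge T^{-\delta}$ and $d\le\log T$. Hence
$$B\ge\Big(\frac{m-3}d\Big)^d\ge\beta^{-4d/\delta}\ge T^2.$$

For (ii), take $d=\lceil3/\delta\rceil$, so that $B\ge T^2$ for large $T$. The upper bounds in (i) and (ii) come from Proposition 3.2.

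For (iii), choose $d\ge1$ maximizing $\beta^d\binom{m-3}d$ and use the binomial theorem. □

For arbitrary selection, Proposition 3.2 and Theorems 3.5, 4.1 and 4.4 combine as follows.

**Corollary 5.2.** *Under arbitrary selection, the optimal worst-case number of calls for deterministic methods has the following properties.*

(i) *If $T\ge17$ and $m\ge2\log_2T$, it lies between $T^2/900$ and $T^2+1$, both for affine and for general convex constraints.*

(ii) *For $m\ge2$ affine constraints and $T\ge\max\{17,2^{m/2}\}$, it lies between $2^{m/2}T/900$ and $5m^{5/2}4^mT$.*

(iii) *For any fixed number $m\ge3$ of convex constraints, it is not $O(T)$.*

## 6. Conclusion

Exact and weak selection behave alike in the classical convergence theory, but they have different complexities. With any fixed relative inaccuracy in the selection, logarithmically many constraints bring the optimal exponent arbitrarily close to that of the plain self-adaptive projection step. Under arbitrary selection, that step is optimal among deterministic methods, up to an absolute constant, once $m\ge2\log_2T$.

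The lower bounds concern spaces of high or infinite dimension, and methods that cannot request a constraint of their own choice. They do not determine the exponent of $T$ for a fixed number of general convex constraints under weak or arbitrary selection. The exact base of the exponential in Corollary 5.2(ii) also remains open.
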